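# Bounding the Error of Option-Based Abstractions via a Single Error Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we revisit the main theorem of Isaza, Szepesvári, Bulitko and Greiner, which compares the value of a policy in a stochastic shortest path problem with the value of a policy in an option-based abstraction. Their inequality depends on three weight vectors that its statement does not determine. We derive the inequality, with every term unchanged, from one linear identity and two geometric series. The derivation covers all weights that are compatible with each other, and we show that weights satisfying the inequality exist whenever its terms are defined. Some choice is unavoidable: the inequality is false for arbitrary contraction weights, and for expected step counts it can fail by an exponential factor. For step counts, the same identity gives a corrected bound whose coefficients are attained.

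## 1 Introduction and Motivation

We study how accurately a small planning problem can predict costs in a large one. Isaza, Szepesvári, Bulitko, and Greiner (2008a) shrink a stochastic shortest path problem by merging states into clusters and replacing actions by options. Their Theorem 1 bounds the resulting error by one term for the clusters and one for the options. They describe its proof as technical and leave it to a report (Isaza et al., 2008b).

The idea behind a short proof is that the abstraction keeps repeating one move: forget the position inside the current cluster, draw it afresh, and run the policy until the cluster is left. The error satisfies a linear equation in the matrix of this move. The equation has two source terms, and they produce the two terms of the bound.

The statement needs care. It asks for "the" weight vector under which each of three operators contracts, but such vectors are not unique. If it is read as a claim about all such vectors, or about the expected step counts suggested in the original text, then **it is false**, and no proof of those readings is possible. If it is read as a claim about suitably chosen vectors, it is true, and that is the reading we prove.

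We contribute (i) a short proof of the original inequality, together with a construction of the weights, (ii) a sharp replacement for the case of step counts, and (iii) counterexamples to the two stronger readings.

Section 2 states the results. Section 3 proves the bounds and Section 4 constructs the weights. Section 5 contains the examples, and Section 6 credits earlier work.

## 2 Problem Formulation and Theory

We first recall the setting of Isaza et al. (2008a) in matrix form. Inequalities and absolute values of vectors are taken entrywise.

**Definition 1** A *stochastic shortest path* (SSP) problem is a finite undiscounted Markov decision process (MDP) with an absorbing, cost-free goal $g$ and positive costs elsewhere. A stationary policy is *proper* if it reaches $g$ almost surely from every state.

Value functions vanish at the goal, so we delete that coordinate and write $X$ for the remaining states. Transition matrices are then substochastic. Fix a proper policy $\pi$ with transition matrix $P$ and value function $v_\pi$. Let $c_{\max}$ be the largest one-step cost of this ground level problem.

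**Definition 2** An *aggregation* is a partition of $X$ into clusters $S(\tilde x)$, $\tilde x\in\tilde X$, with a probability distribution $\mu$ on each cluster. The goal forms its own cluster, the abstract goal.[^1] Writing $\tilde x(x)$ for the index of the cluster of $x$, put

$$(E\tilde f)(x)=\tilde f(\tilde x(x)),\qquad (Mf)(\tilde x)=\sum_{z\in S(\tilde x)}\mu(z)f(z),\qquad A=EM .$$

[^1]: The original definitions do not address the goal's cluster, which $\pi$ need never leave. If it should contain other states, keep it as a coordinate, count arrival at $g$ as leaving it, and give the abstract policy zero cost and a zero row there. Then $M$ is substochastic, and the proofs are unchanged.

Run $\pi$ from $x$ until it leaves the cluster of $x$. Let $b(x)$ be the expected cost of this run and $Q(x,y)$ the probability that it ends at $y$. The aggregated costs, transitions and evaluation operator of $\pi$ are

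$$\tilde c_\pi=Mb,\qquad \tilde p_\pi=MQE,\qquad \tilde T_\pi\tilde f=\tilde c_\pi+\tilde p_\pi\tilde f .$$

The move described in the introduction has matrix $K=AQ$.

An option-based abstraction is an SSP on the clusters whose actions stand for options (Sutton, Precup, & Singh, 1999). Fix a proper policy $\tilde\pi$ of it, with expected costs $\tilde c_{\tilde\pi}$, transition matrix $\tilde p_{\tilde\pi}$ and value function $\tilde v_{\tilde\pi}=\tilde c_{\tilde\pi}+\tilde p_{\tilde\pi}\tilde v_{\tilde\pi}$. Let $\tilde c_{\max}=\max\tilde c_{\tilde\pi}$.

**Definition 3** A positive vector $w$ is a *contraction weight* for a substochastic matrix $B$ if $Bw\le\gamma w$ for some $\gamma<1$. The least such $\gamma$ is its *factor*. It equals the Lipschitz constant of $f\mapsto c+Bf$ in the norm $\|f\|_{w,\infty}=\max_x|f(x)|/w(x)$.

The *step count* $h=\sum_{k\ge0}B^k\mathbf 1$ is the expected number of steps to the goal. When finite, it satisfies $Bh=h-\mathbf 1$, so it is a contraction weight with $1/(1-\gamma)=\max h$. Rescaling a weight does not change its factor.

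Let $w=w_\pi$, $\tilde w_\pi$ and $\tilde w$ be contraction weights for $P$, $\tilde p_\pi$ and $\tilde p_{\tilde\pi}$, with factors $\gamma_\pi$, $\tilde\gamma_\pi$ and $\gamma_{\tilde\pi}$. Define

$$\delta=\|Av_\pi-v_\pi\|_{w,\infty},\qquad \lambda_\pi=\max_{x}\frac{\tilde w_\pi(\tilde x(x))}{w(x)},$$

$$\varepsilon_{\pi,\tilde\pi}=\|\tilde c_\pi-\tilde c_{\tilde\pi}\|_{\tilde w,\infty}+c_{\max}\max_{\tilde x}\sum_{\tilde y}|\tilde p_\pi(\tilde x,\tilde y)-\tilde p_{\tilde\pi}(\tilde x,\tilde y)|\frac{\tilde w(\tilde y)}{\tilde w(\tilde x)} .\tag{1}$$

The inequality of Isaza et al. (2008a, Theorem 1) is

$$\|v_\pi-E\tilde v_{\tilde\pi}\|_{w,\infty}\le\frac{\delta}{1-\gamma_\pi}+\lambda_\pi\frac{\varepsilon_{\pi,\tilde\pi}}{1-\tilde\gamma_\pi}.\tag{2}$$

**Definition 4** The three weights are *compatible* if

$$\text{(C1)}\ \ Kw\le\gamma_\pi w,\qquad \text{(C2)}\ \ \tilde v_{\tilde\pi}\le c_{\max}\tilde w,\qquad \text{(C3)}\ \ \tilde w\le\tilde w_\pi .$$

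Conditions (C2) and (C3) only fix the scales of the two abstract weights. Condition (C1) says that redrawing the state does not spoil the contraction.

**Theorem 1** Let $\pi$ and $\tilde\pi$ be proper.

(a) Inequality (2) holds for every compatible choice of weights.

(b) If $\mu$ is positive at every state, compatible weights exist, with $1/(1-\gamma_\pi)=\max w$.

(c) For any $\mu$ such that $\tilde p_\pi$ has a contraction weight, as (2) presupposes, some choice of contraction weights satisfies (2).

None of (C1)–(C3) can be dropped from part (a), as Section 5 shows. To keep step counts as weights, one must change the inequality:

**Theorem 2** Let $\pi$ and $\tilde\pi$ be proper, and let $w$, $\tilde w_\pi$, $\tilde w$ be the step counts, with $\tilde w_\pi$ finite. Let $\varepsilon'$ be (1) with $\tilde c_{\max}$ in place of $c_{\max}$. Then

$$\|v_\pi-E\tilde v_{\tilde\pi}\|_{w,\infty}\le\Big(1+\frac{\lambda_\pi\gamma_\pi}{1-\gamma_\pi}\Big)\delta+\lambda_\pi\frac{\varepsilon'}{1-\gamma_{\tilde\pi}} .$$

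When $\lambda_\pi\le1$, the first term is at most the first term of (2). In general $\lambda_\pi$, the delay caused by redrawing, enters both terms.

## 3 Bounding the Error

Write $v=v_\pi$, $\tilde v=\tilde v_{\tilde\pi}$ and $u=v-E\tilde v$. Let

$$r=\tilde T_\pi\tilde v-\tilde v=(\tilde c_\pi-\tilde c_{\tilde\pi})+(\tilde p_\pi-\tilde p_{\tilde\pi})\tilde v .$$

**Proof of Theorem 1(a).**

**Step 1:** *The error equation.* Splitting a trajectory at its first exit from the current cluster gives $v=b+Qv$, so $Kv=Av-E\tilde c_\pi$. The definitions give $KE=E\tilde p_\pi$. Hence $Ku=Av-E\tilde T_\pi\tilde v$, that is,

$$u=Ku+(v-Av)+Er.\tag{3}$$

**Step 2:** *Summation.* By (C1), $K^k\to0$ geometrically, so iterating (3) gives

$$u=\sum_{k\ge0}K^k(v-Av)+E\sum_{k\ge0}\tilde p_\pi^{\,k}\,r.\tag{4}$$

By definition, $|v-Av|\le\delta w$. By (1), (C2) and (C3), $|r|\le\varepsilon_{\pi,\tilde\pi}\tilde w\le\varepsilon_{\pi,\tilde\pi}\tilde w_\pi$. Since $K^kw\le\gamma_\pi^kw$ and $\tilde p_\pi^{\,k}\tilde w_\pi\le\tilde\gamma_\pi^k\tilde w_\pi$,

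$$|u|\le\frac{\delta}{1-\gamma_\pi}\,w+\frac{\varepsilon_{\pi,\tilde\pi}}{1-\tilde\gamma_\pi}\,E\tilde w_\pi .$$

Dividing by $w$ gives (2). ∎

The remaining proofs use two observations. First, $K=EMQ$ and $\tilde p_\pi=MQE$ give

$$K^{k+1}=E\tilde p_\pi^{\,k}MQ.\tag{5}$$

Thus $\sum_kK^k$ converges, and (4) holds, whenever $\tilde p_\pi$ has a contraction weight. Second,

$$f\ge0\ \text{ and }\ Pf\le f\quad\Longrightarrow\quad Qf\le Pf.\tag{6}$$

This is optional stopping: $f$ is a nonnegative supermartingale along the trajectory of $\pi$, and leaving a cluster takes at least one step.

**Proof of Theorem 2.** By (4) and (5),

$$u=(v-Av)+E\sum_{k\ge0}\tilde p_\pi^{\,k}\big[MQ(v-Av)+r\big].$$

By (6), $Qw\le w-\mathbf 1$, whose entries are at most $\gamma_\pi/(1-\gamma_\pi)$. Since $\tilde v\le\tilde c_{\max}\tilde w$, we have $|r|\le\varepsilon'\tilde w$. Every entry of the bracket therefore has absolute value at most

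$$\beta=\frac{\delta\gamma_\pi}{1-\gamma_\pi}+\frac{\varepsilon'}{1-\gamma_{\tilde\pi}} .$$

As $\sum_k\tilde p_\pi^{\,k}\mathbf 1=\tilde w_\pi$, we get $|u|\le\delta w+\beta E\tilde w_\pi$. Divide by $w$. ∎

## 4 Choosing the Weights

We use one textbook fact (Bertsekas & Tsitsiklis, 1996, Prop. 2.1 and the proof of Prop. 2.2). If every stationary policy of a finite MDP with a goal is proper, then the largest expected number of steps to the goal is finite and is the unique solution of $w(x)=1+\max_a\sum_{y\ne g}p(y|x,a)w(y)$.

**Proof of Theorem 1(b).**

**Step 1:** *The ground weight.* Consider the MDP on $X$ with two actions, whose matrices are $P$ and $K$. Let $d(x)$ be the length of a shortest path from $x$ to $g$ that has positive probability under $\pi$. Both actions lower $d$ with positive probability. For $K$, this happens by redrawing $x$ itself and following that path out of the cluster. So every stationary policy is proper, and there is a finite $w\ge\mathbf 1$ with

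$$w=\mathbf 1+\max(Pw,Kw).\tag{7}$$

Put $W=\max w$. Both $Pw$ and $Kw$ are at most $w-\mathbf 1\le(1-1/W)w$. By (6), $\max Kw\le\max Pw$, so (7) gives $\max Pw=W-1$. The factor of $w$ for $P$ is therefore exactly $1-1/W$, and (C1) holds.

**Step 2:** *The abstract weights.* The step count of $\tilde p_{\tilde\pi}$ is finite because $\tilde\pi$ is proper. That of $\tilde p_\pi$ is finite because $E\tilde p_\pi^{\,k}=K^kE$. Scale the first until (C2) holds, and then the second until (C3) holds. ∎

The solution of (7) is itself an expected number of steps, in the worst case over the choice of when to redraw. If the step count $h$ of $\pi$ is constant on clusters, then (6) gives $Kh\le h-\mathbf 1$, and so $w=h$.

**Proof of Theorem 1(c).** Choose the abstract weights as in Step 2. By (5), $R=\sum_kK^k$ is finite, and the proof of (a) then needs only $Rw\le w/(1-\gamma_\pi)$ in place of (C1). If all row sums of $P$ are below $1$, then $w=\mathbf 1$ satisfies (C1), by (6). Otherwise take the contraction weight $w=\mathbf 1+\eta h$ with $\eta>0$. As $\eta\to0$, its factor tends to $1$ while $\|Rw\|_{w,\infty}$ stays bounded, so a small $\eta$ suffices. ∎

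Part (c) is included for completeness. When $\mu$ has zeros, Theorem 2 is the more informative bound.

## 5 Evaluation on Examples

The first two examples refute (2) for step counts, and hence for arbitrary contraction weights. The second and third show that the coefficients of Theorem 2 are attained.

### 5.1 The state abstraction term

Take states $z$, $x_1,\dots,x_n$ and $y_1,\dots,y_n$, with one deterministic action of unit cost:

$$y_i\to z\to x_n\to x_{n-1}\to\dots\to x_1\to g .$$

The clusters are $\{z\}$ and the pairs $C_i=\{x_i,y_i\}$, with $\mu$ uniform. Let $\tilde\pi$ use the option that takes one step, with transitions $\tilde p_\pi$ and unit cost. Then $\varepsilon_{\pi,\tilde\pi}=0$, and the step counts satisfy (C2) and (C3).

The ground values, which equal the step counts, are $v(x_i)=i$, $v(z)=n+1$ and $v(y_i)=n+2$. Hence $\delta=(n+1)/2$ and $1/(1-\gamma_\pi)=n+2$. With $\tilde v(C_0)=0$, the abstract values satisfy

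$$\tilde v(C_i)=1+\tfrac12\tilde v(C_{i-1})+\tfrac12\tilde v(\{z\}),\qquad \tilde v(\{z\})=1+\tilde v(C_n).$$

The solution is $\tilde v(C_i)=3\cdot2^n(1-2^{-i})$ and $\tilde v(\{z\})=3\cdot2^n-2$. At the state $x_1$, inequality (2) would give

$$3\cdot2^{n-1}-1\le\frac{(n+1)(n+2)}2 .$$

For $n=3$ this reads $11\le10$, and the gap grows exponentially with $n$. So (C1) cannot be dropped.

Other weights cannot avoid this growth. Every contraction weight decreases along the arrows, so it is smallest at $x_1$, and $\delta=(n+1)/(2w(x_1))$. Thus (2) forces $1/(1-\gamma_\pi)\ge(3\cdot2^n-2)/(n+1)$. The solution of (7) is $w(x_i)=\tilde v(C_i)$, $w(z)=\tilde v(\{z\})$ and $w(y_i)=3\cdot2^n-1$, which is within a factor $O(n)$ of this limit.

### 5.2 The action abstraction term

Take states $1,\dots,n$ with $n\ge2$, the goal $0$, and singleton clusters. At unit cost, state $k$ can jump to the goal or step to $k-1$. The abstract MDP is a copy of the ground one. Let $\pi$ always jump and $\tilde\pi$ always step.

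The step counts are $w=\tilde w_\pi=\mathbf 1$ and $\tilde w(k)=k$. They give $\delta=\gamma_\pi=\tilde\gamma_\pi=0$, $\lambda_\pi=1$ and $\varepsilon_{\pi,\tilde\pi}=(n-1)/n$. Inequality (2) becomes the false claim

$$n-1\le\frac{n-1}{n}.$$

Only (C3) fails here. Replacing $\tilde w$ by $\tilde w/n$ changes neither side, and then only (C2) fails. Using $\tilde w_\pi$ in (1) does not rescue (2) either, since its right side then equals $1$ for every $n$.

With the compatible weights $w=\mathbf 1$, $\tilde w(k)=k$ and $\tilde w_\pi=n\mathbf 1$, inequality (2) holds with equality. So does Theorem 2, with step counts.

### 5.3 Sharpness of the corrected coefficient

Fix $H\ge2$ and $\lambda\ge1$, and put $L=\max(H,\lambda)$. Take two clusters $\{x_i,y_i,z_i\}$, $i\in\{0,1\}$, with $\mu(y_i)=1$. State $y_i$ moves to $g$ with probability $1/L$ and otherwise to $x_{1-i}$. States $x_i$ and $z_i$ either stay put or move to $g$, with probabilities that give the step counts

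$$w(x_i)=\frac{H-1}{1-1/L},\qquad w(z_i)=\frac L\lambda .$$

Both numbers lie in $[1,H]$, and $w(y_i)=H$. Also $\tilde w_\pi=L\mathbf 1$. Hence $1/(1-\gamma_\pi)=H$ and $\lambda_\pi=\max\{L/H,\,(L-1)/(H-1),\,\lambda\}=\lambda$.

Choose positive costs at $x_i$ and $z_i$ so that $v=2H-w$ there. Charge $2H/L+H-1$ at $y_i$, so that $v(y_i)=2H$ and $\delta=1$. Let $\tilde\pi$ have costs $\tilde c_\pi$ and transitions $\tilde p_\pi$. Then $\varepsilon'=0$ and $\tilde v=2H+L(H-1)$ on both clusters, so

$$\frac{|u(z_i)|}{w(z_i)}=1+\lambda(H-1)=1+\frac{\lambda_\pi\gamma_\pi}{1-\gamma_\pi}.$$

Theorem 2 again holds with equality. By continuity, positive distributions $\mu$ come arbitrarily close.

## 6 Related Work

The only earlier proof of (2) that we know of is the one cited by Isaza et al. (2008a) from their report (2008b). That report was not available to us, so we cannot compare the arguments line by line, and it may impose conventions on the weights. Our counterexamples concern the published statement.

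The ingredients of our proof are classical. With $r=0$, equation (3) is the error identity for projected linear equations used by Yu and Bertsekas (2010). The estimate of $r$ is the usual step in proofs of the simulation lemma of Kearns and Singh (2002). Abel et al. (2020) give discounted bounds of that kind for options that end on leaving a cluster, and Lobel and Parr (2024) sharpen one of them. The first term of (2) is an analogue of the aggregation bound of Tsitsiklis and Van Roy (1996), which Li and Bertsekas (2025) extend to soft aggregation. A natural route to (2) would introduce the fixed point of $\tilde T_\pi$ and prove one bound of each kind for SSPs. Equation (3) covers both at once and invokes neither.

In discounted problems the unweighted maximum norm works, and averaging cannot expand it. Gordon (1995) pointed out that, without discounting, an averaging operator must be compatible with the weighted norm, and that this can be arranged when states give positive weight to themselves. The word "compatible" and the idea behind Theorem 1(b) are his. The use of a worst-case step count as a weight is taken from Bertsekas and Tsitsiklis (1996). We have not seen Theorem 2, or the failure of (2) for step counts, stated elsewhere.

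## 7 Discussion and Future Directions

Theorem 1 keeps the form of (2) by placing the cost of redrawing in the weights, which can be much larger than the step counts. Theorem 2 keeps the step counts and displays that cost explicitly. Both support the qualitative advice of Isaza et al. (2008a): merge states of similar value, limit the delay caused by redrawing, and match costs and transitions. Section 5.1 adds that the delay matters even when costs and transitions match exactly.

We chose the clusters in our examples by hand, so the examples do not bear on the original experiments. It would be useful to know for which domains the original clustering algorithm keeps $\lambda_\pi$ small.

## 8 Conclusions

The error of an option-based abstraction obeys one linear equation. Summing it proves the inequality of Isaza et al. for compatible weights, and suitable weights exist whenever the inequality is defined. For expected step counts the inequality is false, and the same equation gives a sharp correction.

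## References

Abel, D., Umbanhowar, N., Khetarpal, K., Arumugam, D., Precup, D., & Littman, M. L. (2020). Value preserving state-action abstractions. In *AISTATS*.

Bertsekas, D. P., & Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Gordon, G. J. (1995). Stable function approximation in dynamic programming. In *ICML*, pp. 261–268. Also Tech. rep. CMU-CS-95-103.

Isaza, A., Szepesvári, C., Bulitko, V., & Greiner, R. (2008a). Speeding up planning in Markov decision processes via automatically constructed abstractions. In *UAI*, pp. 306–314. arXiv:1206.3233.

Isaza, A., Szepesvári, C., Bulitko, V., & Greiner, R. (2008b). Extended version of (2008a). Tech. rep., Computing Science, University of Alberta.

Kearns, M., & Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, *49*, 209–232.

Li, Y., & Bertsekas, D. P. (2025). An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324.

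Lobel, S., & Parr, R. (2024). An optimal tightness bound for the simulation lemma. arXiv:2406.16249.

Sutton, R. S., Precup, D., & Singh, S. (1999). Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, *112*, 181–211.

Tsitsiklis, J. N., & Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*, *22*, 59–94.

Yu, H., & Bertsekas, D. P. (2010). Error bounds for approximations from projected linear equations. *Mathematics of Operations Research*, *35*(2), 306–329.
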